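# Conditional classification likelihood: an elementary proof of the exponential bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional classification likelihood is a contrast for model-based clustering which subtracts an entropy from the mixture log-likelihood. Lopez and Milhaud (2014) gave a deviation bound for its normalized increments in the unbounded case, relying on Talagrand's inequality and on uniform covering numbers. We prove this bound, over its whole range of moments, with Taylor's formula, Markov's inequality and one union bound. The argument also sharpens the polynomial term. Almost sure rates and strong consistency of the selected order then follow from a moment of order two, instead of an order larger than four.

*Keywords:* Conditional classification likelihood, Deviation inequality, Finite mixtures, Model selection.

## 1. Introduction

A mixture fitted for clustering should describe the data and also assign each observation to a component with little ambiguity. The ICL criterion of Biernacki, Celeux, and Govaert (2000) balances these two goals. Baudry (2009, 2015) related it to a contrast, the conditional classification likelihood, and proved consistency of order selection by bracketing arguments under a boundedness condition. Recent consistency results for other penalized criteria can be found in Nguyen and Nguyen (2025).

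Mixtures of generalized linear models often have unbounded contrasts. The main result of Lopez and Milhaud (2014, Theorem 1) is a deviation bound covering this case. Its proof treats the log-likelihood and the entropy as separate classes of functions. It bounds their covering numbers through two lemmas on the entropy and results of Pakes and Pollard (1989) and Nolan and Pollard (1987). It then applies the inequality of Talagrand (1994) and a moment bound of Einmahl and Mason (2005) to truncated classes, and finally estimates the remainders. We know of no other proof. General inequalities for unbounded empirical processes are available (Einmahl and Li (2008), Lederer and van de Geer (2014)), but they also rest on concentration for suprema and leave an expected supremum to be estimated.

Our purpose is to show that none of this machinery is required. We use three observations.

- As a function of the *logarithms* of the weighted component densities, the contrast has bounded derivatives. The entropy therefore needs no separate treatment.
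- Since densities are positive, the score near an interior point is bounded by the *square root* of the dominating function. This doubles the number of available moments.
- The bound is only asserted beyond the level $(n\ln n)^{1/2}$, where a single grid of polynomial size is enough.

The ingredients have a history. The function in the first observation is the Boltzmann softmax operator, whose derivatives are bounded in Whitehouse et al. (2025, Lemma A.1), for instance. The second is a local form of the inequality of Glaeser (1963); see also Ghisi and Gobbino (2013). The grid argument is standard, and discarding samples with one large observation before taking exponential moments is the method of Fuk and Nagaev (1971). Our contribution is to combine them for this contrast.

Section 2 contains the bound, its proof and the resulting rates. Section 3 deals with order selection. Appendix A shows that two conventions left implicit in the original statement cannot be avoided.

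## 2. The maximum conditional classification likelihood estimator

### 2.1. The mixture and its contrast

Let $Y,Y_1,\dots,Y_n$ be i.i.d., with a law that need not belong to the model. The model $M_g$ consists of the densities

$$f(y;\psi)=\sum_{i=1}^{n_g}\pi_if_i(y;\theta_i),\qquad \psi=(\pi_1,\dots,\pi_{n_g},\theta_1,\dots,\theta_{n_g})\in\Psi_g=\Pi_{n_g}\times\Theta^{n_g},$$

where $\Pi_{n_g}$ is a set of probability vectors and $\Theta\subset\mathbb R^q$. We view $\Psi_g$ as a subset of $\mathbb R^K$, $K=n_g(q+1)$, with the Euclidean norm. Another norm would only change the constants.

With the posterior probabilities $\tau_i=\pi_if_i(y;\theta_i)/f(y;\psi)$, the contrast is

$$\ell(\psi;y)=\ln L_{cc}(\psi;y)=\ln f(y;\psi)+\sum_{i=1}^{n_g}\tau_i\ln\tau_i. \tag{1}$$

Let $\psi^b$ maximize $\mathbb E[\ell(\psi;Y)]$ over $\Psi_g$, and put $d(\psi,\psi^b)=\mathbb E[\ell(\psi^b;Y)-\ell(\psi;Y)]$. The estimator $ML_{cc}E$, denoted by $\hat\psi$, maximizes $\sum_j\ell(\psi;Y_j)$.

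### 2.2. Exponential bound for the $ML_{cc}E$

**Assumption 1.** *The set $\Theta$ is compact, the $f_i(y;\cdot)$ are twice differentiable, and for all $i$ and $\theta\in\Theta$,*

$$0<\Lambda_-(y)\le f_i(y;\theta)\le\Lambda_0(y),\qquad \|\nabla_\theta f_i(y;\theta)\|_\infty\le\Lambda_1(y),\qquad \|\nabla^2_\theta f_i(y;\theta)\|_\infty\le\Lambda_2(y),$$

*where $\max_{l=0,1,2}\Lambda_l(y)/\Lambda_-(y)\le A(y)$. In particular $A\ge1$.*

As in Lopez and Milhaud (2014, inequality (B.1)), this assumption is understood to include the mean value inequality

$$|f_i(y;\theta)-f_i(y;\theta')|\le L\,\{\Lambda_0(y)+\Lambda_1(y)\}\,\|\theta-\theta'\|,\qquad\theta,\theta'\in\Theta, \tag{2}$$

for some constant $L$. It is automatic if $\Theta$ is convex, or if the bounds hold on a neighborhood of $\Theta$. Without it the theorem is false for some compact sets (Example A1).

**Assumption 2.** $\mathbb E[A(Y)^m]<\infty$.

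The original Assumption 2 contains two further moment conditions, which we do not need.

Constants may depend on the model, on $m$ and on the law of $Y$, hence on $\psi^b$, but never on $n$, $x$ or $y$. The dependence on the law is also present in the original proof, and it is unavoidable (Examples A2 and A3). The letter $C$ denotes such a constant, whose value may change from line to line.

**Theorem 1.** *Let*

$$P(x;g)=\mathbb P\left(\sup_{\psi\in\Psi_g\setminus\{\psi^b\}}\left|\sum_{j=1}^n\frac{\ell(\psi;Y_j)-\ell(\psi^b;Y_j)+d(\psi,\psi^b)}{\|\psi-\psi^b\|}\right|>x\right).$$

*Suppose that all weights in $\Psi_g$ are at least $\pi_->0$, that $\psi^b$ is an interior point, and that Assumptions 1 and 2 hold with $m-\varepsilon\ge2$ for some $\varepsilon\ge0$. There are positive constants $A_3,\dots,A_6$ such that, for $x>A_6(n\ln n)^{1/2}$,*

$$P(x;g)\le4\left\{\exp\left(-\frac{A_3x^2}{n}\right)+\exp\left(-\frac{A_4x}{n^{1/2-\varepsilon}}\right)\right\}+\frac{A_5}{x^{(m-\varepsilon)/2}}. \tag{3}$$

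*More precisely, there is a constant $x_0$ such that, if in addition $x\ge x_0$,*

$$P(x;g)\le C\,n\left(\frac{\ln x}{x}\right)^{2m}. \tag{4}$$

*Proof.* Write $\psi=\psi^b+tv$ with $t>0$ and $\|v\|=1$. The polar coordinates $z=(t,v)$ range over a bounded subset of $\mathbb R^{K+1}$. Put

$$\phi_\psi(y)=\frac{\ell(\psi;y)-\ell(\psi^b;y)}{t},\qquad X_\psi=\phi_\psi-\mathbb E[\phi_\psi(Y)],\qquad S(\psi)=\sum_{j=1}^nX_\psi(Y_j),$$

so that $P(x;g)=\mathbb P(\sup|S|>x)$. In the first two steps, $y$ is fixed and omitted.

**Step 1: logarithmic coordinates.**
Let $u_i=\ln\pi_i+\ln f_i(\theta_i)$. Then $\tau_i=e^{u_i}/\sum_le^{u_l}$, and (1) reads $\ell=B(u)$ with $B(u)=\ln\sum_le^{u_l}+\sum_i\tau_i\ln\tau_i$. Differentiating with respect to $u_k$ gives

$$\partial_k\ln\sum_le^{u_l}=\tau_k,\qquad\partial_k\tau_i=\tau_i(\mathbf 1_{i=k}-\tau_k),\qquad\partial_k(\tau_i\ln\tau_i)=(\tau_i+\tau_i\ln\tau_i)(\mathbf 1_{i=k}-\tau_k).$$

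The first and second derivatives of $B$ are thus polynomials in the bounded quantities $\tau_i$ and $\tau_i\ln\tau_i$, so they are bounded on $\mathbb R^{n_g}$.

Between two points $\psi,\psi'$ of $\Psi_g$, each $u_i$ changes by at most $\ln(A/\pi_-)\le CA^{1/2}$. By (2) and the lower bounds on $f_i$ and $\pi_i$, it also changes by at most $CA\|\psi-\psi'\|$. Hence

$$|\ell(\psi)-\ell(\psi')|\le C\min\{A^{1/2},\,A\|\psi-\psi'\|\}. \tag{5}$$

**Step 2: a square-root envelope.**
Choose $r>0$ such that $\Theta$ contains the closed ball of radius $2r$ around each $\theta_i^b$. This is our only use of the interior point condition. Let $\|\theta-\theta_i^b\|\le r$, let $w$ be a unit vector, and take $s=rA^{-1/2}\le r$. By positivity and Taylor's formula,

$$0<\frac{f_i(\theta-sw)}{f_i(\theta)}\le1-s\,w^T\nabla\ln f_i(\theta)+CAs^2 .$$

Since $As^2=r^2$, this gives $\|\nabla\ln f_i(\theta)\|\le CA^{1/2}$. Consequently $\nabla^2\ln f_i=\nabla^2f_i/f_i-(\nabla\ln f_i)(\nabla\ln f_i)^T$ has norm at most $CA$ at $\theta$. By Step 1 and the chain rule,

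$$\|\nabla\ell\|\le CA^{1/2},\qquad\|\nabla^2\ell\|\le CA \tag{6}$$

on the convex set $U=\{\psi\in\mathbb R^K:\|\psi-\psi^b\|\le r,\ \min_i\pi_i\ge\pi_-\}$.

We deduce that, for all $\psi,\psi'\in\Psi_g\setminus\{\psi^b\}$,

$$|\phi_\psi|\le CA^{1/2},\qquad|\phi_\psi-\phi_{\psi'}|\le CA\|z-z'\|.$$

Indeed, for $t,t'\le r$, both bounds follow from (6) and $\phi_\psi=\int_0^1v^T\nabla\ell(\psi^b+stv)\,ds$. For $t>r$, the first follows from (5). The second then follows from (5), from $\|\psi-\psi'\|\le C\|z-z'\|$, and from the identity

$$t(\phi_\psi-\phi_{\psi'})=\ell(\psi)-\ell(\psi')+(t'-t)\phi_{\psi'}.$$

The case $t'>r$ is symmetric.

As $A\ge1$ and $\mathbb E[A(Y)]<\infty$, centering only changes the constants. So, with $F=C_0A^{1/2}$ for a large enough constant $C_0\ge1$,

$$|X_\psi|\le F,\qquad|X_\psi-X_{\psi'}|\le F^2\|z-z'\|,\qquad\mathbb E[F(Y)^{2m}]<\infty. \tag{7}$$

In particular $S$ is continuous, and its supremum is measurable.

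**Step 3: deviation at one point.**
Let $\sigma^2=\mathbb E[F(Y)^2]$. For $\lambda>0$, consider the event $\Omega=\{\lambda F(Y_j)\le1\text{ for all }j\le n\}$. The polynomial $1+s+s^2$ is positive on $\mathbb R$ and is at least $e^s$ on $[-1,1]$. Therefore

$$\mathbb E\big[e^{\pm\lambda X_\psi(Y)}\mathbf 1_{\lambda F(Y)\le1}\big]\le\mathbb E\big[1\pm\lambda X_\psi(Y)+\lambda^2X_\psi(Y)^2\big]\le e^{\lambda^2\sigma^2}.$$

By independence and Markov's inequality,

$$\mathbb P\big(\{|S(\psi)|>x/2\}\cap\Omega\big)\le2\exp(-\lambda x/2+n\lambda^2\sigma^2). \tag{8}$$

**Step 4: union bound.**
Set

$$a=8(K+1)+4m+2,\qquad A_6=a\sigma,\qquad\lambda=\frac{a\ln x}{x},$$

and choose $x_0\ge e$ such that $A_6^2\ln x\le x$ for $x\ge x_0$. Let $x\ge x_0$ and $x>A_6(n\ln n)^{1/2}$. Then $A_6^2\,n\ln x\le x^2$, by the first condition if $n\le x$ and by the second if $n>x$. It follows that $n\le x^2$ and $n\lambda^2\sigma^2\le\ln x$, so that (8) is at most $2x^{1-a/2}$.

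Partition $\mathbb R^{K+1}$ into cubes of diameter $x^{-4}$. For each cube containing the polar coordinates of some parameter, select one such parameter. At most $Cx^{4(K+1)}$ parameters are selected. On $\Omega$, by (7), replacing $\psi$ with the parameter selected in its cube changes $S$ by at most $n\lambda^{-2}x^{-4}\le1\le x/2$. Hence

$$\mathbb P\big(\{\sup|S|>x\}\cap\Omega\big)\le Cx^{4(K+1)+1-a/2}=Cx^{-2m}. \tag{9}$$

Markov's inequality gives $\mathbb P(\Omega^c)\le n\lambda^{2m}\,\mathbb E[F(Y)^{2m}]$, and (4) follows.

Finally, since $n\le x^2$ and $m\ge2$, the bound (4) is at most $Cx^{-m}(\ln x)^{2m}\le A_5x^{-(m-\varepsilon)/2}$. Taking also $A_5\ge x_0^{m/2}$ makes (3) trivial for $x<x_0$. Thus (3) holds, with any positive $A_3$ and $A_4$. □

**Remark 1:** the square root matters for low moments. If $\Theta$ is convex, one can use the crude bounds $\|\nabla\ell\|\le CA$ and $\|\nabla^2\ell\|\le CA^2$ in the integral formula for $\phi_\psi$, and take $F=C_0A$. Steps 3 and 4 then give $Cn(\ln x/x)^m$, with constants free of $r$. This suffices for (3) when $m+\varepsilon>4$. When $m+\varepsilon<4$, Example A3 shows that the distance to the boundary must enter.

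**Remark 2:** the argument also avoids two difficulties in Step 3 of the original proof. That step uses the $m$-th moment of an envelope of order $A^3$, which Assumption 2 does not supply. It also treats the factor $n^k/M_n^{k'/2}$ in its inequality (7) as bounded, whereas this factor equals $n^{m/4}$ when $\varepsilon=0$.

### 2.3. Almost sure rates for the $ML_{cc}E$

Lopez and Milhaud use their Hessian condition through the inequality

$$d(\psi,\psi^b)\ge\mathfrak c\,\|\psi-\psi^b\|^2,\qquad\psi\in\Psi_g, \tag{10}$$

with $\mathfrak c>0$, which we take as the hypothesis. Their almost sure rate requires $m>4$. Here $m=2$ is enough.

**Corollary 1.** *Let $\Delta_g=\sum_j\{\ell(\hat\psi;Y_j)-\ell(\psi^b;Y_j)\}$. Under (10) and the assumptions of Theorem 1, both $n\|\hat\psi-\psi^b\|^2$ and $\Delta_g$ are $O_P(1)$. Almost surely, both are at most $C\ln n$ for $n$ large enough.*

*Proof.* We may suppose that $t=\|\hat\psi-\psi^b\|>0$. Since $0\le\Delta_g\le tS(\hat\psi)-\mathfrak cnt^2$,

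$$\mathfrak cnt\le S(\hat\psi),\qquad\Delta_g\le S(\hat\psi)^2/(\mathfrak cn). \tag{11}$$

Take $x=2A_6(n\ln n)^{1/2}$, so that (9) is summable in $n$ and $1/\lambda$ has order $(n/\ln n)^{1/2}$. Since $\mathbb E[F(Y)^4]<\infty$, we have $\max_{j\le n}F(Y_j)=O_{a.s.}(n^{1/4})$, so $\Omega$ occurs for all large $n$. By the Borel-Cantelli lemma, $\sup|S|\le x$ eventually, and (11) gives the almost sure bounds.

For the bounds in probability, expand $\ell(\cdot\,;y)$ to second order at $\psi^b$. Let $R_\delta(y)$ be the supremum of the absolute remainder divided by $\|\psi-\psi^b\|^2$, over $\psi\in U$ with $0<\|\psi-\psi^b\|\le\delta$. We have $R_\delta\le CA$ by (6), and $R_\delta\to0$ pointwise as $\delta\to0$. Fix $\delta\le r$ with $\mathbb E[R_\delta(Y)]<\mathfrak c/4$.

Let $G_n$ be the centered sum of the $\nabla\ell(\psi^b;Y_j)$. Apply the strong law of large numbers to $R_\delta$ and to $\nabla^2\ell(\psi^b;\cdot)$. As $t\to0$, we obtain, almost surely for large $n$,

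$$S(\hat\psi)\le\|G_n\|+\mathfrak cnt/2 .$$

With (11), this yields $S(\hat\psi)\le2\|G_n\|$. Since $\mathbb E\|G_n\|^2\le Cn$, the result follows from (11). □

## 3. Consistency of penalized selection criteria

We record what the original selection argument gives with Corollary 1. Consider models $M_1,\dots,M_G$ of dimensions $K_1,\dots,K_G$, and index the previous notation by $g$. Among the models maximizing $\mathbb E[\ell_g(\psi_g^b;Y)]$, let $M_{g^*}$ have the smallest dimension. As in the proof of Theorem 2 of Lopez and Milhaud (2014), any other maximizing model is supposed to satisfy $K_g>K_{g^*}$ and $\ell_g(\psi_g^b;Y)=\ell_{g^*}(\psi_{g^*}^b;Y)$ almost surely.

**Theorem 2.** *Suppose that each model satisfies the assumptions of Corollary 1. Let $p_n\to0$, and let $\hat g$ maximize $\sum_j\ell_g(\hat\psi_g;Y_j)-nK_gp_n$. If $np_n\to\infty$, then $\mathbb P(\hat g\ne g^*)\to0$. If $np_n>C\ln n$ for a large enough constant $C$, then almost surely $\hat g=g^*$ for $n$ large enough.*

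*Proof.* By Corollary 1 and the strong law, the criterion of $M_g$ divided by $n$ tends almost surely to $\mathbb E[\ell_g(\psi_g^b;Y)]$. A model that does not maximize this limit is therefore eventually discarded. A maximizing model with $g\ne g^*$ can only be selected if $\Delta_g\ge\Delta_{g^*}+n(K_g-K_{g^*})p_n\ge np_n$. Both claims now follow from Corollary 1. □

## Conclusion

The deviation bound for the conditional classification likelihood reduces to the pointwise estimates (7) and a union bound. Logarithmic coordinates remove the singularity of the entropy, and positivity of the densities supplies the moments. The same proof applies to any contrast $B(u)$ for which $B$ has bounded first and second derivatives. This includes the ordinary log-likelihood, and contrasts giving any fixed weight to the entropy.

## Appendix A. On the reading of the assumptions

These examples are not used in the proofs. In all of them $n_g=1$, so that $\ell=\ln f$.

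**Example A1** (inequality (2) cannot be dropped). Let $Y=(N,\xi_0,\xi_1,\dots)$ have independent coordinates. The $\xi_k$ are symmetric signs, and $N$ is an integer with $\mathbb P(N\ge3^n)=n^{-1/4}$ for $n\ge1$. On $\Theta=[-\frac12,\frac12]\cup\{1\}\cup\{1+1/k:k\ge1\}$, define densities with respect to the law of $Y$ by $f(y;\theta)=1+\theta\xi_0$ for $|\theta|\le\frac12$, and

$$f(y;1)=1+\tfrac12\xi_0,\qquad f(y;1+1/k)=(1+\tfrac12\xi_0)(1+\tfrac12\xi_k\mathbf 1_{k\le N}).$$

Each $f(y;\cdot)$ has a smooth extension which is locally constant near $\Theta\cap[1,2]$. The bounds displayed in Assumption 1 hold with $A=9$, and $\theta^b=0$.

With probability tending to one, some $k\le3^n$ has $\xi_k=1$ in all $n$ observations, and at least $n^{3/4}/2$ observations have $N\ge3^n$. Evaluating $S$ at $1+1/k$ gives $\sup|S|\ge\frac14\ln(3/2)\,n^{3/4}-O_P(n^{1/2})$. Hence $P(n^{2/3};g)\to1$, contrary to (3).

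**Example A2** (the constants depend on the law of $Y$). Take the model $\mathcal N(\theta,1)$ with $|\theta|\le1$, and $Y\sim\mathcal N(0,s^2)$. All assumptions hold, $\theta^b=0$, and $\sup|S|=|\sum_jY_j|$. For fixed $n$ and $x$, $P(x;g)\to1$ as $s\to\infty$.

**Example A3** (for $m+\varepsilon<4$, a moment bound does not determine the constants). Choose $\mu$ with $m<\mu<2+(m-\varepsilon)/2$. Let $Q$ be a centered law on $[-\frac12,\infty)$, with an atom at $1$ and with $Q((s,\infty))=s^{-\mu}$ for large $s$. Take the densities $f(y;\theta)=1+\theta y$ with respect to $Q$, for $\theta\in[0,1]$, and $A(y)=2(1+|y|)$.

Let $Y$ have law $(1-\eta)Q+\eta\delta_1$, so that $\mathbb E[A(Y)^m]$ is bounded in $\eta$. The expected contrast is concave. Its derivative is $\eta$ at $0$, and is negative at any fixed $\theta>0$ when $\eta$ is small. Thus $\theta^b$ is interior for small $\eta>0$ and tends to $0$ with $\eta$. Letting $\theta\to\theta^b$ shows that $\sup|S|\ge\sum_jY_j/(1+\theta^bY_j)$. By Fatou's lemma,

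$$\liminf_{\eta\to0}P(x;g)\ge Q^{\otimes n}\Big(\sum_jY_j>x\Big).$$

Take $x=n^{1/2}(\ln n)^2$, and apply the inequalities of Chebyshev and Bonferroni to the events $\{Y_j>2x,\ \sum_{k\ne j}Y_k>-x\}$. The last probability is then at least $(1-o(1))\,n(2x)^{-\mu}$. With constants independent of $\eta$, the right-hand side of (3) would be $O(n^{-(m-\varepsilon)/4})$, which is of smaller order.
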